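# On the absence of descent paths in deep neural networks with no bad local valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Mukkamala and Hein proved that a deep network with $N$ hidden units connected to the output has no bad local valley on $N$ training samples. They concluded that from every point there is a non-increasing path along which the cross-entropy loss tends to zero. We show that this conclusion is false and that no number of skip connections restores it. For fully connected softplus networks with every hidden unit connected to the output, the width needed to guarantee such paths is $\Theta(N)$, whatever the depth.

## 1 Introduction

Local search trains over-parameterized networks well although their loss is non-convex. A common explanation is that one never has to climb: from every point there is a *descent path*, that is, a continuous path on which the loss is non-increasing and tends to zero. This holds for one hidden layer with at least as many units as training samples (Venturi et al., 2019).

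Nguyen, Mukkamala and Hein (2019), henceforth NMH, proposed to replace the wide layer by skip connections. They showed that if $N$ hidden units from any layers are connected to the output, then the loss $\Phi$ has infimum zero on every connected component of every set $\{\Phi<\alpha\}$. Their abstract, introduction and discussion state the result as the existence of a descent path from every point.

The two statements differ. A descent path starting at level $\alpha$ must stay in the closed set $\{\Phi\le\alpha\}$. This set could have an unbounded component surrounded by a barrier whose height tends to zero at infinity. We show that this happens, so the formal theorem of NMH, which is correct, cannot be strengthened to the statement about paths.

**Our contributions.** For every width $w$ divisible by 256 and every depth $L\ge2$, we construct a training set of $N=O(w)$ samples for the fully connected softplus network, with $N$ independent of $L$. For every choice of skip connections, the loss has an affine subspace of local minima which no non-increasing path can leave. On this subspace all hidden weights are frozen and the training error is at least 49%. The number of connections to the output can be as large as $wL$, and thus arbitrarily large compared with $N$.

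Since width $N$ guarantees descent paths, depth and skip connections lower the required width by at most a constant factor. Our local minima also give bad local valleys, stable under perturbation of the inputs, once the parameters are confined to a large ball. For sigmoid networks we give an explicit counterexample with 168 samples and arbitrarily many skip connections.

## 2 Description of network architecture

We work in the class of NMH, without weight sharing. A unit of the first hidden layer reads a subset of the input coordinates. A higher unit reads a subset of the hidden units below it. Each unit applies its activation to an affine function of what it reads. Let $U$ collect all hidden weights and biases, and let $\psi_1,\dots,\psi_M$ be the hidden units connected to the output.

We use two classes, with labels $y_i=\pm1$; Appendix D treats more classes and the square loss. The cross-entropy then depends on the two columns of output weights only through their difference $v\in\mathbb R^M$, which we take as the output parameter:
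$$F(x)=\sum_{k=1}^M v_k\psi_k(x),\qquad \Phi(U,v)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_iF(x_i)}\big).$$
We write $\sigma(t)=\log(1+e^t)$ for softplus. The scaled version $\sigma(\gamma t)/\gamma$ gives the same networks after a linear change of parameters. The following is a special case of Assumption 3.1 of NMH.

**Assumption 2.1.** We have $M\ge N$, and every first-layer unit sees distinct input patches on distinct samples. Moreover, one of the following holds:

- All activations are sigmoid.
- All activations are softplus, and every $\psi_k$ has a backward path to the first hidden layer whose other units are not connected to the output.

**Theorem 2.2** (NMH, Lemma 3.2 and Theorem 3.4). *Under Assumption 2.1 the matrix $(\psi_k(x_i))_{i,k}$ has rank $N$ for almost every $U$. There is no bad local valley: $\Phi$ has infimum zero on every connected component of every nonempty set $\{\Phi<\alpha\}$.*

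Their proof of the second statement uses only the first. Both therefore remain true when further units are connected to the output.

Let $\mathcal N(w,L)$ be the fully connected softplus network with $L$ hidden layers of width $w$. Its last hidden layer is always connected to the output, and any set of lower units may have skip connections. The next bound is the known argument of Venturi et al. (2019) and Nguyen (2019), included for comparison.

**Proposition 2.3.** *Suppose that the inputs are distinct, $w\ge N$, and the whole first layer of $\mathcal N(w,L)$ is connected to the output. Then there is a descent path from every point.*

**Proof:** The vectors $(\sigma(a^Tx_i+b))_{i\le N}$ span $\mathbb R^N$ as $a,b$ vary, by Theorem 2.2 for one hidden layer. Suppose that the first-layer features have rank less than $N$. Then one unit is a linear combination of the others on the training set. Transfer its outgoing weights continuously to the others, and then move its incoming weights and bias until the rank increases. Neither step changes the loss.

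Once the rank is $N$, some direction in $v$ adds $y_i$ to $F(x_i)$ for every $i$. The loss decreases to zero along that ray. $\square$

## 3 Main result

Let $w$ be a multiple of 256, let $n=L-1$ and $\kappa=\log2$, and put
$$\Gamma=\kappa\{-1,0,\dots,400\},\qquad \Gamma_1=\kappa\{1,\dots,6\},\qquad \Gamma_2=\kappa\{7,\dots,389\}.$$
The indicator vectors of the subsets of $[w]$ of size $w/2$ span $\mathbb R^w$. Choose a basis among them and add the complements. This gives a family $\mathcal S$ of at most $2w$ sets. For $S\in\mathcal S$, $t\in\Gamma_1$ and $t'\in\Gamma_2$, define
$$z_{S,t,t'}=t\mathbf 1_S+t'\mathbf 1_{S^c}\in\mathbb R^w.$$

Our first $n$ layers will apply the same scalar map $g=\phi_n\circ\dots\circ\phi_1$ to each coordinate, where
$$\phi_s(t)=\frac{\log(e^{\omega_st}+\eta_s)}{\omega_s}=\frac{\sigma(\omega_st-\log\eta_s)+\log\eta_s}{\omega_s},\qquad \omega_s,\eta_s>0. \tag{1}$$
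Scalar maps act on vectors coordinatewise. To describe all other weights, let $\Delta=(E_s,\beta_s)_{s=0}^n$ with $E_s\in\mathbb R^{w\times w}$ and $\beta_s\in\mathbb R^w$. Put $A_s(y)=y+E_sy+\beta_s$ and
$$Z^\Delta(z)=A_n\circ\phi_n\circ A_{n-1}\circ\dots\circ\phi_1\circ A_0\big(g^{-1}(z)\big). \tag{2}$$
Thus $Z^0(z)=z$. Let $\dot Z$ and $\ddot Z$ be the first and second derivatives of $\tau\mapsto Z^{\tau\Delta}$ at zero. They are linear and quadratic in $\Delta$, respectively.

The key lemma says that $O(w)$ points can fix all $(n+1)(w^2+w)$ parameters to second order, however large $n$ is.

**Lemma 3.1.** *For every $n\ge1$ there are maps $\phi_1,\dots,\phi_n$ of the form (1), with $\Gamma\subset g(\mathbb R)$, and numbers $(\lambda_t)_{t\in\Gamma_1}$ such that:*

1. *For all $\Delta$, $S$, $j\in S$ and $t'$, we have $\sum_t\lambda_t\dot Z_j(z_{S,t,t'})=0$.*
2. *If $\dot Z(z_{S,t,t'})=0$ for all $S,t,t'$, and $\sum_{j\in S}\sum_t\lambda_t\ddot Z_j(z_{S,t,t'})=0$ for all $S,t'$, then $\Delta=0$.*

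The full proof is in Appendix B; the idea is as follows. A scalar softplus chain is the flow of a differential equation with a piecewise constant control. Near the identity, its values at six points determine, to leading order, how well this control approximates a linear function. The best approximation by $n$ steps is isolated, which makes the chain rigid. A weight between two different coordinates acts like a data-dependent bias, and is fixed by the same inequality.

The second lemma lets us read off the last hidden layer while ignoring all skip connections. It is proved in Appendix C. For $\zeta\in\{0,1\}^{256}$ write $|\zeta|=\sum_i\zeta_i$.

**Lemma 3.2.** *Let $\mathcal C$ be a set of at most four real numbers, and let $c_0\in\mathcal C$ and $i_0\in\{0,1,2\}$. There is a linear functional $\rho$ on the functions on $\{0,1\}^{256}$ such that, for all polynomials $P$ of degree at most five, all $c\in\mathcal C$ and all $i\in\{0,1,2\}$,*
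$$\rho(P)=0,\qquad \rho\big(P(\zeta)\,\sigma^{(i)}(c+\kappa|\zeta|)\big)=\begin{cases}P(0)&\text{if }(c,i)=(c_0,i_0),\\0&\text{otherwise.}\end{cases}$$

We now define the obstruction to descent paths.

**Definition 3.3.** A *trap* is a nonempty set of parameters on which $\Phi$ has a constant value $\Phi^*>0$, and which is both open and closed in $\{\Phi\le\Phi^*\}$.

Every point of a trap is a local minimum. By connectedness, a continuous path which starts in a trap and never exceeds $\Phi^*$ stays in the trap.

We obtain traps from interpolation problems. Consider a network with input $(x,\xi)$, where the scalar $\xi$ is read by every first-layer unit. Let $u$ be the vector of weights on $\xi$, and let $\theta$ collect all other parameters, including $v$. Write $F_\theta(x)$ for the output at $(x,0)$. Given a finite set $X$ of *sites* and positive integers $n_\pm(x)$, put
$$F^*(x)=\log\frac{n_+(x)}{n_-(x)},\qquad \mathcal F=\{\theta: F_\theta=F^*\text{ on }X\}.$$
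For each site $x$ and label $y$, the associated training set contains $n_y(x)$ triples of samples
$$\big((x,\sqrt2\cos(\chi+2\pi i/3)),\,y\big),\qquad i=0,1,2.$$
Each triple has its own phase $\chi$, chosen so that all values of $\xi$ in the training set are distinct.

**Lemma 3.4.** *Let $\mathcal F_0$ be a nonempty, open and closed subset of $\mathcal F$. Suppose that at every point of $\mathcal F_0$ the derivative of $F_\theta\in\mathbb R^X$ with respect to the first-layer biases is injective. Then $\mathcal F_0\times\{u=0\}$ is a trap.*

**Proof:** Let $\theta+u$ denote $\theta$ with $u$ added to the first-layer biases. The output at $(x,\xi)$ is $F_{\theta+\xi u}(x)$. In each triple, $\xi$ has mean zero and mean square one. Taylor's formula therefore gives, locally uniformly in $\theta$,
$$\Phi(\theta,u)=\tfrac12\Phi(\theta+u,0)+\tfrac12\Phi(\theta-u,0)+O(|u|^3).$$
As a function of the vector $F_\theta$, the loss $\Phi(\theta,0)$ has a positive definite Hessian and attains its minimum $\Phi^*>0$ at $F^*$. Near any point of $\mathcal F_0\times\{0\}$ there are thus $c,c'>0$ with
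$$\begin{aligned}\Phi(\theta,u)-\Phi^*&\ge c|F_{\theta+u}-F^*|^2+c|F_{\theta-u}-F^*|^2-O(|u|^3)\\&\ge\tfrac c2|F_{\theta+u}-F_{\theta-u}|^2-O(|u|^3)\ \ge\ c'|u|^2.\end{aligned}$$
The last step uses injectivity. In a small neighborhood, $\Phi\le\Phi^*$ therefore forces $u=0$, then $\theta\in\mathcal F$, and then $\theta\in\mathcal F_0$. This proves openness. The set is closed because $\mathcal F_0$ is closed. $\square$

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. For every positive multiple $w$ of 256 there is $N\le Cw$ such that, for every $L\ge2$, some training set with $N$ distinct inputs in $\mathbb R^{w+1}$ satisfies the following for $\mathcal N(w,L)$.*

1. *For every choice of skip connections there is a trap. It is an affine subspace on which $U$ is constant and the training error is at least 49%.*
2. *Let $L\ge2C$. If all units except one in each of the first $L-1$ layers are connected to the output, then Assumption 2.1 holds. In this case, and also when all units are connected, $\inf\Phi=0$ and there is no bad local valley.*
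3. *In both cases of part 2, the restriction of $\Phi$ to any sufficiently large closed ball around the origin has a bad local valley: a component of a strict sublevel set whose infimum exceeds the minimum over the ball. For each such ball, this persists under all sufficiently small perturbations of the inputs.*

**Proof:**

**1.** *Parameters.* Take the maps of Lemma 3.1, and let $K=I+\frac{256}{w}\mathbf 1\mathbf 1^T$. We parameterize the network so that at the input $(g^{-1}(z),0)$ the last hidden layer has pre-activation $KZ^\Delta(z)$. By (1), each actual affine layer is $A_s$ composed with fixed invertible affine maps. Hence $\Delta$ is an affine coordinate system for all hidden parameters other than $u$, and $\theta=(\Delta,v)$. Let $v^*$ equal $256/w$ on the last hidden layer and zero on the skip connections.

*Training set.* For each $S\in\mathcal S$ choose a map $\pi_S:[w]\to[256]$ with fibers of equal size, such that $S$ is a union of fibers. The sites are the points $g^{-1}(z)$ for which $z\in\Gamma^w$ is constant on the fibers of some $\pi_S$. There are at most $2w\cdot402^{256}$ sites.

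Let $F^*$ be the output at $\theta=(0,v^*)$. If $z$ has the values $\kappa k_1,\dots,\kappa k_{256}$ on the fibers, then
$$e^{F^*(g^{-1}(z))}=\prod_{i=1}^{256}\big(1+2^{\,k_i+k_1+\dots+k_{256}}\big).$$
This rational number lies in a finite set independent of $w$ and $L$. Let $n_+$ and $n_-$ be its numerator and denominator. At $z=-\kappa\mathbf 1$, multiply both by the least positive integer for which this site carries at least 99% of the samples. Then $N\le Cw$ for an absolute constant $C$, and $N$ does not depend on $L$.

At this special site, $e^{F^*}=(1+2^{-257})^{256}\in(1,1.01)$. All its negative samples are misclassified when $\theta\in\mathcal F$ and $u=0$. The training error is then at least $0.99/2.01>0.49$.

It remains to check the hypotheses of Lemma 3.4 for
$$\mathcal F_0=\{(\Delta,v)\in\mathcal F:\Delta=0\}.$$
This is an affine subspace containing $(0,v^*)$, so it is nonempty and closed.

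*Removing the skip connections.* Fix $z=z_{S,t,t'}$ and write $\pi=\pi_S$. For $\zeta\in\{0,1\}^{256}$ define $z(\zeta)_j=z_j+\kappa\zeta_{\pi(j)}$. All points $g^{-1}(z(\zeta))$ are sites, and we regard $F_\theta$ on them as a function of $\zeta$.

If only $k$ entries of $\Delta$ are nonzero, each unit in the first $n$ layers depends on at most $k+1$ input coordinates. The same holds for each coordinate of $Z^\Delta$. Their partial derivatives of order $k$ at $\Delta=0$ are therefore polynomials in $\zeta$ of degree at most $k+1$. In particular, the total contribution of the skip connections is a polynomial of degree at most three, up to an error $O(|\Delta|^3)$. Here and below, errors are uniform for bounded $v$.

Write $\dot a=K\dot Z$ and $\ddot a=K\ddot Z$. Unit $j$ of the last hidden layer has the value
$$\sigma+\sigma'\cdot(\dot a_j+\tfrac12\ddot a_j)+\tfrac12\sigma''\cdot\dot a_j^2+O(|\Delta|^3),$$
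with $\sigma,\sigma',\sigma''$ evaluated at $(Kz(\zeta))_j$. Their coefficients have degree at most four in $\zeta$, and
$$\sigma^{(i)}\big((Kz(\zeta))_j\big)=(1-\zeta_{\pi(j)})\,\sigma^{(i)}\big((Kz)_j+\kappa|\zeta|\big)+\zeta_{\pi(j)}\,\sigma^{(i)}\big((Kz)_j+\kappa+\kappa|\zeta|\big).$$
The vector $Kz$ has one value $c$ on $S$ and a different value $c'$ on $S^c$. Apply Lemma 3.2 with $\mathcal C=\{c,c+\kappa,c',c'+\kappa\}$ and $c_0\in\{c,c'\}$. The terms with the factor $\zeta_{\pi(j)}$ contribute nothing, since they vanish at $\zeta=0$. For each $T\in\{S,S^c\}$ we obtain linear functionals, independent of $\theta$, with
$$\rho_0(F_\theta)=\sum_{j\in T}v_j+O(|\Delta|^3), \tag{3}$$
$$\rho_1(F_\theta)=\sum_{j\in T}v_j\big(\dot a_j(z)+\tfrac12\ddot a_j(z)\big)+O(|\Delta|^3), \tag{4}$$
$$\rho_2(F_\theta)=\tfrac12\sum_{j\in T}v_j\,\dot a_j(z)^2+O(|\Delta|^3). \tag{5}$$
Here $v_j$ is the output weight of unit $j$ of the last hidden layer. For $\theta\in\mathcal F$ the left sides equal their values at $(0,v^*)$, which are $128$, $0$ and $0$.

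*Openness.* Suppose that a sequence in $\mathcal F$ with $\Delta\ne0$ converges to a point of $\mathcal F_0$. Along a subsequence, $\Delta/|\Delta|$ converges to a unit vector $\bar\Delta$.

The vectors $\mathbf 1_S$ span $\mathbb R^w$, so (3) gives $v_j=256/w+O(|\Delta|^3)$ for every $j$. Dividing (5) by $|\Delta|^2$ and passing to the limit shows that $\dot a(z)=0$ for $\bar\Delta$. Since $K$ is invertible, $\dot Z(z_{S,t,t'})=0$ for $\bar\Delta$.

By (4), the sums of $\dot a_j(z)+\frac12\ddot a_j(z)$ over $S$ and over $S^c$ are $O(|\Delta|^3)$. The symmetric matrix $K$ maps the span of $\mathbf 1_S$ and $\mathbf 1_{S^c}$ onto itself, so
$$\sum_{j\in S}\big(\dot Z_j+\tfrac12\ddot Z_j\big)(z_{S,t,t'})=O(|\Delta|^3).$$
Multiply by $\lambda_t$ and sum over $t$. The linear terms cancel by part 1 of Lemma 3.1. After division by $|\Delta|^2$, the limit shows that $\bar\Delta$ satisfies the remaining hypothesis of part 2. Hence $\bar\Delta=0$, a contradiction.

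*Injectivity.* On $\mathcal F_0$ we have $v_j=256/w$ by (3). A change of the first-layer biases is a direction $\Delta$ in which only $\beta_0$ is nonzero. If the derivative of $F_\theta$ vanishes in this direction, then (4) gives, as above,
$$0=\sum_{j\in S}\dot Z_j(z_{S,t,t'})=g'\big(g^{-1}(t)\big)\sum_{j\in S}\beta_{0,j}\qquad\text{for all }S\in\mathcal S.$$
Since $g'>0$, we get $\beta_0=0$. Lemma 3.4 now yields the trap.

**2.** We have $M\ge(w-1)L\ge Cw\ge N$, and the unconnected units provide the backward paths. Apply Theorem 2.2 and the remark following it.

**3.** Let $\mathcal T$ be the trap. Let the ball $\mathbb B$ be large enough to meet $\mathcal T$ and to contain a point with loss below $\Phi^*/2$. The sets $\mathcal T\cap\mathbb B$ and $(\{\Phi\le\Phi^*\}\setminus\mathcal T)\cap\mathbb B$ are compact and disjoint. Let $r>0$ be smaller than their distance. By compactness, there is $0<\delta<\Phi^*/4$ such that $\Phi\ge\Phi^*+3\delta$ at all points of $\mathbb B$ at distance exactly $r$ from $\mathcal T\cap\mathbb B$.

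A sufficiently small perturbation of the inputs gives a loss $\tilde\Phi$ with $|\tilde\Phi-\Phi|<\delta$ on $\mathbb B$. The component of $\{\tilde\Phi<\Phi^*+2\delta\}\cap\mathbb B$ through a point of $\mathcal T$ then stays within distance $r$ of $\mathcal T\cap\mathbb B$. On this component $\tilde\Phi>3\Phi^*/4$, whereas $\min_{\mathbb B}\tilde\Phi<3\Phi^*/4$. $\square$

Consider now training sets with at most $N$ distinct inputs, and connect all hidden units to the output. At every depth, descent paths always exist for $w\ge N$ by Proposition 2.3. At every depth $L\ge 2$, they can fail for each multiple $w$ of 256 with $w\le N/C$. The threshold for descent paths is thus a *width* of order $N$, although a total of order $N$ units already removes all bad local valleys. Part 3 shows in addition that Theorem 2.2 depends on allowing unbounded parameters.

## 4 An explicit example with sigmoid activation

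The constant in Theorem 3.5 is enormous. The sparse connections allowed by NMH give a counterexample that can be checked by hand.

**Network architecture.** All units have the sigmoid activation $\varsigma(t)=1/(1+e^{-t})$, and the input is $(x_1,x_2,\xi)$. The first layer has a unit $\mathsf A$ reading $(x_1,\xi)$ and a unit $\mathsf B$ reading $(x_2,\xi)$. A unit $\mathsf T$ reads $\mathsf A$ and $\mathsf B$. We add an arbitrary subnetwork, of any width and depth, whose units read only $\mathsf A$ and each other. Every unit except $\mathsf B$ is connected to the output.

**Dataset.** We use the training set of Lemma 3.4 with six sites and the following pairs $(n_+,n_-)$. It has $3\cdot56=168$ samples.

| | $x_2=-1$ | $x_2=0$ | $x_2=1$ |
|---|---|---|---|
| $x_1=-1$ | $(1,8)$ | $(1,1)$ | $(16,1)$ |
| $x_1=1$ | $(1,16)$ | $(1,1)$ | $(8,1)$ |

**Theorem 4.1.** *For every choice of the subnetwork, the loss has a trap. Assumption 2.1 holds whenever $M\ge168$.*

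**Proof:** The second statement holds because the values of $\xi$ are distinct. For the first, we apply Lemma 3.4 with $\mathcal F_0=\mathcal F$.

Take $\mathsf A=\varsigma(x_1\log\frac32)$ and $\mathsf B=\varsigma(x_2\log3)$. On the sites these equal $\frac12+\frac{x_1}{10}$ and $\frac12+\frac{x_2}4$, so we can arrange $\mathsf T=\varsigma(x_1\log\frac32+x_2\log6)$. The two rows of values of $10\mathsf T$ are $(1,4,8)$ and $(2,6,9)$. Thus $10(\log2)(\mathsf T-\mathsf A)=F^*$, and $\mathcal F$ is nonempty.

At any point of $\mathcal F$ the output on the sites has the form
$$h(x_1)+v_{\mathsf T}\,\varsigma\big(\alpha(x_1)+\beta(x_2)\big),$$
where $\alpha$ is affine in $\mathsf A$ and $\beta$ is linear in $\mathsf B$. Each row of $F^*$ has three distinct values, so $v_{\mathsf T}\ne0$ and $\beta$ takes three distinct values. The rows do not differ by a constant, so $\alpha(1)\ne\alpha(-1)$. In particular, both weights of $\mathsf T$ are nonzero.

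Suppose that a change of the biases of $\mathsf A$ and $\mathsf B$ has no first-order effect on the output. Since $1/\varsigma'=2+2\cosh$, the induced derivatives satisfy
$$\dot\alpha(x_1)+\dot\beta(x_2)=c(x_1)\big(2+2\cosh(\alpha(x_1)+\beta(x_2))\big),\qquad c=-\dot h/v_{\mathsf T}.$$
Subtract the equations for $x_1=\pm1$. The functions $1,e^\beta,e^{-\beta}$ are independent on three distinct points, so
$$c(1)e^{\alpha(1)}=c(-1)e^{\alpha(-1)},\qquad c(1)e^{-\alpha(1)}=c(-1)e^{-\alpha(-1)}.$$
This forces $c=0$, and hence $\dot\beta$ is constant. Now $\dot\beta$ is a multiple of $\mathsf B(1-\mathsf B)$, which cannot be constant at three distinct values of $\mathsf B$. Therefore $\dot\beta=0$, and then $\dot\alpha=0$. Both bias changes vanish, which proves injectivity. $\square$

## 5 Related work

Descent paths from every point are known for wide one-hidden-layer networks (Venturi et al., 2019). Sharifnassab et al. (2020) showed that they can fail for shallow ReLU networks with fewer hidden units than samples. Li et al. (2018) constructed bad basins for narrow networks. For deep wide networks, they proved that a decreasing path exists after an arbitrarily small perturbation of the starting point.

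Suboptimal local minima of wide networks with smooth activations were found by Petzka and Sminchisescu (2021) and by Ding et al. (2019). The minima of the former can be left along non-increasing paths. The theorems of the latter assert local minimality, which does not exclude such paths. Their method of choosing residuals orthogonal to low-order variations is related to the moment matching in Lemma 3.4.

The closest work is Lin et al. (2020). They note that NMH define valleys through strict sublevel sets, unlike Venturi et al. For deep sparse networks with a wide last hidden layer, they show that bad components of closed sublevel sets have empty interior. Their example of such a component uses a sparse output layer. We know of no earlier example within the class of NMH, nor of a linear lower bound on the width that allows arbitrary depth and all skip connections to the output.

Several ingredients of our proof have precedents. Viewing layers as controls is standard; see, for example, Tabuada and Gharesifard (2020). Lemma 3.1 is analogous to the rigid curves of Bryant and Hsu (1993). The composition identity for softplus behind the flow in Appendix B also appears in Yamins and Nayebi (2026). Lemma 3.2 uses the symmetrization of Minsky and Papert (1969).

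## 6 Conclusion

Skip connections to the output remove bad local valleys, but no number of them guarantees a descent path from every point. For fully connected softplus networks this guarantee requires width linear in the sample size at every depth.

Our results concern the worst case. The training sets are specially constructed, and under Assumption 2.1 descent paths still exist from almost every point. We leave open the best constant in Theorem 3.5, its analogue for fully connected sigmoid networks, and whether traps occur for generic data.

## A Mathematical tools

We use the following classical consequence of Rolle's theorem (Pólya and Szegő, 1976, Part V).

**Lemma A.1.** *Let $c_1,\dots,c_r$ be distinct real numbers, and let $D=d_1+\dots+d_r$ with positive integers $d_l$. A nontrivial real linear combination of the $D$ functions $t^ke^{c_lt}$, $0\le k<d_l$, has at most $D-1$ real zeros. Hence their evaluation matrix at any $D$ distinct real points is invertible.*

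## B Proof of Lemma 3.1

The maps will depend on a small number $\epsilon>0$. All constants in this section may depend on $n$ and $w$, but not on $\epsilon$ or $\Delta$. We write $Y^\delta(t)$ for the width-one version of (2), where $\delta=(E,\beta)\in\mathbb R^{n+1}\times\mathbb R^{n+1}$.

### Step 1: A rigid scalar chain

We construct the maps $\phi_s$, a vector $\lambda=O(1)$ and constants $c,C_0>0$ such that, for all $\delta$,
$$\sum_{t\in\Gamma_1}\lambda_t\dot Y(t)=0,\qquad Q(\delta):=\sum_{t\in\Gamma_1}\Big(\lambda_t\ddot Y(t)+C_0\epsilon^{-3}\dot Y(t)^2\Big)\ge c\epsilon^3|\delta|^2. \tag{6}$$

For $\vartheta=(h,p,a,b)\in\mathbb R_{>0}^n\times\mathbb R^n\times\mathbb R^2$ put
$$\omega_s=1+\epsilon p_s,\qquad \eta_s=\epsilon\omega_sh_s,\qquad D_\vartheta(t)=t+\epsilon^3(a+bt).$$
Let $g_\vartheta$ be the corresponding composition of the maps (1). The function $g_\vartheta(x)$ is analytic in $(\vartheta,x,\epsilon)$ near $\epsilon=0$, where it equals $x$.

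Let $p(\tau)$ be the step function taking the values $p_1,\dots,p_n$ on consecutive intervals of lengths $h_1,\dots,h_n$, starting at zero. Define
$$m_0=\sum_sh_s,\qquad m_1=\int_0^{m_0}p\,d\tau,\qquad m_2=\int_0^{m_0}p^2\,d\tau,\qquad m_3=\int_0^{m_0}\tau p\,d\tau.$$
The equation $q'=\epsilon e^{-\omega q}$ increases $e^{\omega q}$ by $\epsilon\omega h$ in time $h$. Thus $g_\vartheta(x)=q(m_0)$, where $q(0)=x$ and
$$(e^q)'=\epsilon e^{-\epsilon p(\tau)q}.$$
Substitute $q(\tau)=x+\epsilon\tau e^{-x}+O(\epsilon^2)$ on the right, integrate, and include $D_\vartheta$. This gives
$$e^{D_\vartheta(g_\vartheta(x))}=e^x+\epsilon m_0-\epsilon^2m_1x+\epsilon^3\big(\tfrac12m_2x^2-m_3e^{-x}+ae^x+bxe^x\big)+O(\epsilon^4). \tag{7}$$
The remainder is $\epsilon^4$ times an analytic function of $(\vartheta,x,\epsilon)$.

Let $\mathbf t\in\mathbb R^6$ list the points of $\Gamma_1$, and let $\mathbf x$ be close to $\mathbf t$. By Lemma A.1, the functions $1,x,x^2,e^{-x},e^x,xe^x$ are independent on the entries of $\mathbf x$. For $\mathbf q\in\mathbb R^6$ there is therefore a unique vector $\mu(\mathbf q)=(m_0,m_1,m_2,m_3,a,b)$ for which the right side of (7), without its remainder, equals $e^{q_i}$ at every $x_i$. On bounded sets, the first and second derivatives of $\mu$ are $O(\epsilon^{-3})$. By (7),
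$$\mu\big(D_\vartheta(g_\vartheta(\mathbf x))\big)=(m_0,m_1,m_2,m_3,a,b)+O(\epsilon), \tag{8}$$
and the left side extends analytically to $\epsilon=0$.

Define the polynomial
$$J=m_2-2m_3+\tfrac13m_0^3-\tfrac14m_0+a^2+b^2,$$
and let $\mathcal J(\vartheta,\mathbf x,\epsilon)$ be its value at the left side of (8). At $\epsilon=0$ the first three terms sum to $\int_0^{m_0}(p(\tau)-\tau)^2d\tau$. With $\bar\tau_s=h_1+\dots+h_{s-1}+h_s/2$, we get
$$\mathcal J(\vartheta,\mathbf x,0)=\sum_{s=1}^n\Big(h_s(p_s-\bar\tau_s)^2+\frac{h_s^3}{12}-\frac{h_s}4\Big)+a^2+b^2.$$
In the coordinates $(h_s,p_s-\bar\tau_s,a,b)$ one sees that this has a critical point with positive definite Hessian at $h_s=1$, $p_s=s-\frac12$, $a=b=0$.

Apply the implicit function theorem to the equations
$$\nabla_\vartheta\mathcal J=0,\qquad g_\vartheta(\mathbf x)=\mathbf t.$$
At $\epsilon=0$ their Jacobian in $(\vartheta,\mathbf x)$ is block diagonal, with this Hessian and the identity as blocks. We obtain analytic solutions $\vartheta(\epsilon),\mathbf x(\epsilon)$, along which $\nabla_\vartheta^2\mathcal J$ is uniformly positive definite. From now on, $\phi_s,\omega_s,\eta_s,h_s,p_s,g$ and $D$ refer to $\vartheta(\epsilon)$, and $\mathbf x=\mathbf x(\epsilon)=g^{-1}(\mathbf t)$.

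We next change coordinates from $\vartheta$ to $\delta$. For $\tilde\vartheta$ near $\vartheta(\epsilon)$, substitution in (1) shows that
$$\tilde\phi_s=B_s^{-1}\circ\phi_s\circ B_s,\qquad B_s(t)=\frac{\tilde\omega_st+\log(\eta_s/\tilde\eta_s)}{\omega_s}.$$
Hence $D_{\tilde\vartheta}(g_{\tilde\vartheta}(\mathbf x))=D(Y^\delta(\mathbf t))$, where $\delta$ is given by
$$A_0=B_1,\qquad A_s=B_{s+1}\circ B_s^{-1}\quad(0<s<n),\qquad A_n=D^{-1}\circ D_{\tilde\vartheta}\circ B_n^{-1}.$$
For $\epsilon>0$ the map $\tilde\vartheta\mapsto\delta$ is a local diffeomorphism of $\mathbb R^{2n+2}$, since the $A_s$ smoothly determine the $B_s$ and $D_{\tilde\vartheta}$, and these determine $\tilde\vartheta$. Its derivative is $O(1)$, because $\epsilon$ cancels in $\eta_s/\tilde\eta_s=\omega_sh_s/(\tilde\omega_s\tilde h_s)$.

Put $\Omega=J\circ\mu\circ D$. It follows that $\delta\mapsto\Omega(Y^\delta(\mathbf t))$ has a critical point at zero with uniformly positive definite Hessian:
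$$\nabla\Omega(\mathbf t)\cdot\dot Y(\mathbf t)=0,\qquad \nabla\Omega(\mathbf t)\cdot\ddot Y(\mathbf t)+\nabla^2\Omega(\mathbf t)\big[\dot Y(\mathbf t),\dot Y(\mathbf t)\big]\ge c|\delta|^2.$$
The vector $\mu(D(\mathbf t))$ is bounded by (8). Therefore $\nabla\Omega(\mathbf t)=O(\epsilon^{-3})$ and $\nabla^2\Omega(\mathbf t)=O(\epsilon^{-6})$. Taking $\lambda=\epsilon^3\nabla\Omega(\mathbf t)$ proves (6).

### Step 2: A functional on $\Gamma_2$

Let $f_s=(\phi_n\circ\dots\circ\phi_{s+1})^{-1}$, so that $f_n(t)=t$ and $f_0=g^{-1}$. We have
$$f_{s-1}=f_s+\omega_s^{-1}\log\big(1-\eta_se^{-\omega_sf_s}\big). \tag{9}$$
For small $\epsilon$ these functions are defined on a fixed interval containing $\Gamma$. In particular $\Gamma\subset g(\mathbb R)$.

Let $\mathcal I$ be the set of functions $\epsilon e^{-t}R(\epsilon,\epsilon t,\epsilon e^{-t})$ with $R$ analytic near the origin. It is closed under sums, products, differentiation in $t$, and substitution into analytic functions that vanish at zero. If $f_s\in t+\mathcal I$, then
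$$\eta_se^{-\omega_sf_s}=\epsilon e^{-t}\,\omega_sh_s\exp\big(-p_s\epsilon t-\omega_s(f_s-t)\big)\in\mathcal I.$$
Downward induction in (9) thus gives $f_s\in t+\mathcal I$ for all $s$. Consequently $f_s'/f_r'\in1+\mathcal I$ for all $r,s$.

On $\Gamma_2$, every element of $\mathcal I+t\mathcal I$ agrees up to $O(\epsilon^{20})$ with a combination of the 380 functions $t^ke^{-lt}$, where $0\le k\le19$ and $1\le l\le19$. Since $|\Gamma_2|=383$, Lemma A.1 gives a linear functional $\nu$ on $\mathbb R^{\Gamma_2}$ which annihilates these functions and satisfies $\nu(1)=\nu(t)=0$ and $\nu(t^2)=1$. It does not depend on $\epsilon$. For all $r,s$ we obtain
$$\nu(f_rf_s)=1+O(\epsilon^{20}),\qquad \nu(f_s),\ \nu(f_s'/f_r'),\ \nu(f_rf_s'/f_r')=O(\epsilon^{20}). \tag{10}$$

### Step 3: The fully connected network

Coordinate $j$ of (2) is the scalar chain with a shift inserted at each $A_s$. For the scalar chain at $\delta=0$, the derivative with respect to the shift $\beta_s$ is $1/f_s'(t)$. Let $H_{rs}(t)$ be its second derivative with respect to $\beta_r$ and $\beta_s$. The functions $f_s$, $f_s'$, $1/f_s'$ and $H_{rs}$ are $O(1)$ on $\Gamma$. Put
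$$e_{s,j}=\beta_{s,j}+\sum_kE_{s,jk}f_s(z_k).$$
With parameters $\tau\Delta$, coordinate $k$ enters $A_s$ with the value
$$f_s(z_k)+\tau\sum_{r<s}\frac{f_s'(z_k)}{f_r'(z_k)}e_{r,k}+O(\tau^2).$$
The chain rule therefore gives
$$\dot Z_j=\sum_s\frac{e_{s,j}}{f_s'(z_j)},\qquad \ddot Z_j=\sum_{r,s}H_{rs}(z_j)e_{r,j}e_{s,j}+2\sum_{r<s}\sum_k\frac{E_{s,jk}}{f_s'(z_j)}\frac{f_s'(z_k)}{f_r'(z_k)}e_{r,k}. \tag{11}$$

Let $z=z_{S,t,t'}$ and $j\in S$. Then
$$e_{s,j}=\beta_{s,j}+\Big(\sum_{k\in S}E_{s,jk}\Big)f_s(t)+\gamma_s^{S,j}f_s(t'),\qquad \gamma_s^{S,j}=\sum_{k\notin S}E_{s,jk}.$$
For fixed $t'$, the function $t\mapsto\dot Z_j$ is thus $\dot Y$ for some scalar direction $\delta$. Part 1 of the lemma follows from (6).

Under the hypotheses of part 2, for all $S$ and $t'$ we have
$$\sum_{j\in S}\sum_{t\in\Gamma_1}\Big(\lambda_t\ddot Z_j+C_0\epsilon^{-3}\dot Z_j^2\Big)(z_{S,t,t'})=0. \tag{12}$$
Apply $\nu$ in the variable $t'$. By (11), the functions of $t'$ that occur are
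$$1,\qquad f_s,\qquad f_s'/f_r',\qquad f_rf_s'/f_r',\qquad f_rf_s,$$
each with a coefficient $O(\epsilon^{-3}|\Delta|^2)$. The products $f_rf_s$ arise only from $e_{r,j}e_{s,j}$, where they have the coefficient $\gamma_r^{S,j}\gamma_s^{S,j}$. Hence (10) yields
$$\sum_{j\in S}Q\big(0,\gamma^{S,j}\big)=O(\epsilon^{17}|\Delta|^2),$$
where $(0,\gamma)$ is the scalar direction with $E=0$ and $\beta=\gamma$. By (6), $|\gamma^{S,j}|=O(\epsilon^7|\Delta|)$ whenever $j\in S$.

Fix $j$. The vectors $\mathbf 1_{S^c}$ with $j\in S\in\mathcal S$, together with $\mathbf 1$, span $\mathbb R^w$, because $\mathcal S$ is closed under complements. Without $\mathbf 1$ they therefore span the hyperplane on which coordinate $j$ vanishes. It follows that every off-diagonal entry of every $E_s$ is $O(\epsilon^7|\Delta|)$.

The left side of (12) is a quadratic form in $\Delta$ with coefficients $O(\epsilon^{-3})$. Setting the off-diagonal entries to zero changes it by $O(\epsilon^4|\Delta|^2)$, and leaves $w$ independent scalar chains. With $\delta_j=(E_{s,jj},\beta_{s,j})_{s=0}^n$ we get
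$$\sum_{j\in S}Q(\delta_j)=O(\epsilon^4|\Delta|^2).$$
Every $j$ lies in some $S$, so (6) gives $|\delta_j|^2=O(\epsilon|\Delta|^2)$ for all $j$. Together with the bound on the off-diagonal entries, this gives $|\Delta|^2\le C_1\epsilon|\Delta|^2$ for a constant $C_1$. For sufficiently small $\epsilon$ we conclude that $\Delta=0$. $\square$

## C Proof of Lemma 3.2

Consider functions of one real variable of the form
$$W(r)=p(r)+\sum_{c\in\mathcal C}\sum_{i=0}^2p_{c,i}(r)\,\sigma^{(i)}(c+r),$$
where all polynomials have degree at most five. We claim that the values of $W$ at $0,\kappa,\dots,256\kappa$ determine these polynomials.

Suppose that the 257 values vanish. By Rolle's theorem, $W^{(6)}$ has at least 251 zeros. It is a sum of terms $\tilde p(r)\sigma^{(i)}(c+r)$ with $\deg\tilde p\le5$ and $1\le i\le8$. For $i\ge1$, the function $(1+e^x)^i\sigma^{(i)}(x)$ is a polynomial in $e^x$ of degree at most $i$. Thus
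$$W^{(6)}(r)\prod_{c\in\mathcal C}(1+e^{c+r})^8$$
is a combination of the 198 functions $r^ke^{lr}$ with $0\le k\le5$ and $0\le l\le32$. It vanishes identically by Lemma A.1. So $W$ is a polynomial of degree at most five with 257 zeros, and $W\equiv0$.

For $r<-\max\mathcal C$, the power series of the logarithm gives
$$0=p(r)+\sum_{l\ge1}\frac{(-1)^{l-1}}{l}e^{lr}\sum_{c,i}p_{c,i}(r)\,l^ie^{lc}.$$
Letting $r\to-\infty$ shows first that $p=0$, and then, successively for each $l\ge1$, that the polynomial $\sum_{c,i}p_{c,i}(r)l^ie^{lc}$ vanishes. Lemma A.1 in the variable $l$ gives $p_{c,i}=0$. This proves the claim.

There is thus a linear functional of the 257 values of $W$ which returns $p_{c_0,i_0}(0)$. Define $\rho$ by averaging a function over each slice $\{|\zeta|=k\}$ and applying this functional to the 257 averages.

The slice average of a product of $d$ distinct coordinates is $\binom kd/\binom{256}d$. The slice average of $P$ is therefore a polynomial in $k$ of degree at most five, with value $P(0)$ at $k=0$. Since $\sigma^{(i)}(c+\kappa|\zeta|)$ is constant on each slice, $\rho$ has the required properties. $\square$

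## D Extension to the square loss and to more classes

For the square loss with scalar output, place two triples at each site, one with label $F^*(x)+1$ and one with label $F^*(x)-1$. At $u=0$ the mean squared error is $1+|F_\theta-F^*|^2/|X|$. The proof of Lemma 3.4 applies unchanged, so the same sets are traps.

For $m$ classes with outputs $G_1,\dots,G_m$, give the first class $n_+(x)$ triples and every other class $n_-(x)$ triples. At $u=0$ the loss has a positive definite Hessian in the differences $G_k-G_m$, $k<m$. Its minimum is attained when $G_1-G_m=F^*$ and the other differences vanish. Lemma 3.4 holds for this vector of differences, and its openness and injectivity hypotheses follow from the arguments above applied to $G_1-G_m$ alone. Hence $\mathcal N(w,L)$ has a trap on $O(mw)$ samples, for every $L\ge2$ and every choice of skip connections.
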